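\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\n}{\mathcal{C}}

\title{Delsarte-Goethals Sieves and Walsh Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Calderbank and Jafarpour that
identifies the non-orthogonal rows of a Delsarte-Goethals sieve. Every row is
the tensor product of a row of the Kerdock sieve with a Walsh function, and the
label of this Walsh function can be read off the matrix entries. The theorem
then reduces to orthogonality of Walsh functions. We also evaluate the
exponential sum that appears in the theorem, which gives every entry of the row
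Gram matrix. This leads to a lower bound on the spectral norm that matches the
published values for $m=5,7,9$ to four decimal places. The companion counting
theorem is proved by a bijection, without the MacWilliams identities.
\end{abstract}

\begin{IEEEkeywords}
Deterministic sensing matrices, Delsarte-Goethals sets, Walsh functions, tight
frames
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
In compressed sensing a sparse signal $\alpha$ is to be recovered from a noisy
copy of $\Phi\alpha$, where the $N\times\n$ matrix $\Phi$ has far fewer rows
than columns. When the support of $\alpha$ is random, two parameters of $\Phi$
suffice for useful guarantees. Tropp \cite{tropp} showed that small worst-case
coherence and small spectral norm make most small sets of columns well
conditioned, and Cand\`es and Plan \cite{CP} used the same two parameters to
analyze the LASSO.

Delsarte-Goethals sets of binary symmetric matrices \cite{DG,Z4} yield
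deterministic sensing matrices with small coherence \cite{strip}. The full
Delsarte-Goethals frame is a union of orthonormal bases, so its spectral norm
is optimal. The \emph{sieve} \cite{sieve,CJ} keeps one column from each basis.
It inherits the coherence bound, but some of its rows fail to be orthogonal and
its spectral norm is no longer optimal. The main theorem of Calderbank and
Jafarpour \cite[Theorem~6]{CJ} says exactly which pairs of rows are
responsible. It underlies their algorithm for turning a sieve into a tight
frame.

Their proof, the only earlier one we know, works with two rows at a time. It
splits their inner product into $r+1$ exponential sums and treats $r$ of these
in three steps. Each sum is shown to vanish unless all of its terms equal $1$
\cite[Lemma~2]{CJ}. The $\mathbb{Z}_4$-valued quadratic form is then compared
with a trace form that has the same bilinear form, and the linear function by
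which they differ is determined \cite[Proposition~3]{CJ}. Finally, triviality
of the sum is converted into a field equation \cite[Lemma~3]{CJ}.

We work with one row at a time. A one-line expansion shows that each row is a
Kerdock row tensored with a Walsh function, and a single orthogonality relation
finishes the proof. There is no comparison of quadratic forms and no unknown
linear function to solve for. Section~\S\ref{sec:bg} gives the definitions, and
Section~\S\ref{sec:main} contains the entire proof. The rest of
Section~\S\ref{sec:dg} goes beyond the theorem by evaluating the inner products
and bounding the spectral norm, and Section~\S\ref{sec:num} compares the bound
with published data. The Appendix gives a short proof of the counting theorem
\cite[Theorem~7]{CJ}.

The ingredients have precedents. For a single matrix $P^t(a)$, our
Lemma~\ref{lem:row} is equivalent to \cite[Proposition~3]{CJ}, and the final
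division by $e^{2^t+1}$ is the same as in \cite{CJ}. Calderbank, Howard and
Jafarpour \cite{sieve} factor the \emph{columns} of the sieve into a Kerdock
part and a zero-diagonal part in order to study average coherence. Bajwa,
Calderbank and Mixon \cite[Theorem~21]{BCM} use orthogonality of trace
characters to prove that a related real frame is tight. No result from these
papers is assumed in our proofs.

\section{Background and Notation}
\label{sec:bg}
\subsection{Notation}
Let $N=2^m$, and let $\F$ be the field with $N$ elements, with primitive
element $\xi$. We identify $x=\sum_j x_j\xi^j$ with the row vector
$(x_0,\dots,x_{m-1})$ of zeros and ones, and write $\wt(x)$ for its Hamming
weight. The indices $j,k$ always run from $0$ to $m-1$, and
$\imath=\sqrt{-1}$.

For an integer vector $v$ and a symmetric matrix $P$ of zeros and ones,
\begin{equation}
\label{eq:form}
vPv^\top=\sum_j P_{jj}v_j^2+2\sum_{j<k}P_{jk}v_jv_k .
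\end{equation}
So the value of $vPv^\top$ modulo $4$ depends only on $v$ modulo $2$, and in
computing it we may add off-diagonal entries modulo $2$.

\subsection{Walsh Functions}
The trace $\Tr(x)=x+x^2+\dots+x^{2^{m-1}}$ is a nonzero
$\mathbb{F}_2$-linear map from $\F$ to $\mathbb{F}_2$. The \emph{Walsh
function} with label $c\in\F^r$ is
\[
W_c(a_1,\dots,a_r)=(-1)^{\Tr(a_1c_1+\dots+a_rc_r)} .
\]
If $c\neq c'$ then the exponent in $W_cW_{c'}=W_{c+c'}$ is a nonzero linear
function, which takes the values $0$ and $1$ equally often. Hence the average
of $W_cW_{c'}$ over $\F^r$ is the Kronecker delta $\delta_{c,c'}$.

\subsection{Delsarte-Goethals Sets and Sieves}
For $a\in\F$ and $t\geq1$, let $P^0(a)$ and $P^t(a)$ be the matrices of the
bilinear forms $\Tr[axy]$ and $\Tr[a(xy^{2^t}+x^{2^t}y)]$. Their entries are
\[
P^0(a)_{jk}=\Tr\left[a\,\xi^{j+k}\right],\qquad
P^t(a)_{jk}=\Tr\left[a\left(\xi^{j+k2^t}+\xi^{k+j2^t}\right)\right].
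\]
The \emph{Delsarte-Goethals set} $DG(m,r)$ consists of the binary matrices
\begin{equation}
\label{eq:P}
P=P^0(a_0)+P^1(a_1)+\dots+P^r(a_r)\pmod 2,\qquad a_0,\dots,a_r\in\F,
\end{equation}
and $DG(m,0)$ is the \emph{Kerdock set}. Put $\n=|DG(m,r)|$. The $DG(m,r)$
\emph{sieve} is the $N\times\n$ matrix $\Phi$ with entries
\[
\varphi_P(x)=\frac{1}{\sqrt N}\,\imath^{xPx^\top},\qquad
x\in\F,\quad P\in DG(m,r).
\]
Its rows $\varphi(x)$ have inner products
$\varphi(x)^\dag\varphi(y)=\sum_P\overline{\varphi_P(x)}\varphi_P(y)$ and
squared norm $\n/N$. In \cite{CJ}, $m$ is odd and $r\leq\frac{m-1}{2}$, and
then $\n=N^{r+1}$. Section~\S\ref{sec:dg} uses none of this and holds for all
$m\geq1$ and $r\geq0$.

\section{Rows of Delsarte-Goethals Sieves}
\label{sec:dg}
\subsection{Non-Orthogonal Rows}
\label{sec:main}
Multiply $x=\sum_jx_j\xi^j$ by $x^{2^t}=\sum_kx_k\xi^{k2^t}$ and discard the
terms with $j=k$. This leaves
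\begin{equation}
\label{eq:q}
q_t(x)\doteq\sum_{j\neq k}x_jx_k\,\xi^{j+k2^t}
=x^{2^t+1}+\sum_jx_j\,\xi^{j(2^t+1)} .
\end{equation}
We call $q(x)=(q_1(x),\dots,q_r(x))$ the \emph{label} of row $x$.

\begin{lemma}
\label{lem:row}
If $P$ is given by \eqref{eq:P} then
$\;\imath^{xPx^\top}=\imath^{xP^0(a_0)x^\top}\,W_{q(x)}(a_1,\dots,a_r)$.
\end{lemma}
\begin{IEEEproof}
For $t\geq1$ the matrix $P^t(a_t)$ has zero diagonal. So by \eqref{eq:form},
modulo $4$,
\[
xPx^\top-xP^0(a_0)x^\top
\equiv2\sum_{t=1}^r\sum_{j<k}x_jx_k
\Tr\left[a_t\left(\xi^{j+k2^t}+\xi^{k+j2^t}\right)\right]
\equiv2\sum_{t=1}^r\Tr\left[a_t\,q_t(x)\right].
\]
\end{IEEEproof}

\begin{theorem}[Calderbank and Jafarpour]
\label{th:main}
Let $x,e\in\F$ with $e\neq0$. In the $DG(m,r)$ sieve, the inner product
$\varphi(x)^\dag\varphi(x+e)$ is nonzero exactly when both of the following
hold:
\begin{itemize}
\item (C1) $\displaystyle\frac xe+\left(\frac xe\right)^{2^t}
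=1+\sum_je_j\left(\frac{\xi^j}{e}\right)^{2^t+1}$ for $t=1,\dots,r$.
\item (C2) $\displaystyle K(x,e)\doteq
\sum_{a\in\F}\imath^{\,eP^0(a)(2x+e)^\top}\neq0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The map $(a_0,\dots,a_r)\mapsto P$ is additive, so averaging over $P$ is the
same as averaging over $a_0,\dots,a_r$. By Lemma~\ref{lem:row} and symmetry of
$P^0(a_0)$,
\[
\overline{\varphi_P(x)}\,\varphi_P(x+e)
=\frac1N\;\imath^{\,eP^0(a_0)(2x+e)^\top}\,
\left(W_{q(x)}W_{q(x+e)}\right)(a_1,\dots,a_r).
\]
Taking the average and multiplying by $\n$ gives
\begin{equation}
\label{eq:gram}
\varphi(x)^\dag\varphi(x+e)=\frac{\n}{N^2}\,K(x,e)\,\delta_{q(x),\,q(x+e)} .
\end{equation}
By \eqref{eq:q},
\begin{equation}
\label{eq:diff}
\frac{q_t(x)+q_t(x+e)}{e^{2^t+1}}
=\frac xe+\left(\frac xe\right)^{2^t}+1
+\sum_je_j\left(\frac{\xi^j}{e}\right)^{2^t+1},
\end{equation}
so the two labels agree exactly when (C1) holds.
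\end{IEEEproof}

\begin{remark}
In \cite{CJ} the range in (C1) is written $t\geq1$. There $t$ indexes the
factors of a product over $0\leq t\leq r$ \cite[Equation~(6)]{CJ}, so
Theorem~\ref{th:main} is the full statement of \cite[Theorem~6]{CJ}.
\end{remark}

\subsection{The Kerdock Sum}
The sum $K(x,e)$ is left unevaluated in \cite{CJ}. It becomes a product once
the Kerdock matrices are indexed by their diagonals.

\begin{prop}
\label{prop:K}
Let $w$ be the square root in $\F$ of $\,xe+\sum_{j<k}e_je_k\,\xi^{j+k}$. Then
\[
K(x,e)=\prod_j\left(1+\imath^{\,e_j+2w_j}\right).
\]
Hence (C2) holds if and only if $w_j=0$ whenever $e_j=0$, and in that case
$|K(x,e)|=2^{-\wt(e)/2}N$.
\end{prop}
\begin{IEEEproof}
Let $d_j=\Tr(a\xi^{2j})\in\{0,1\}$ be the diagonal entries of $P^0(a)$.
Squaring is an automorphism of $\F$, so the elements $\xi^{2j}$ form a basis.
The linear map $a\mapsto(d_j)$ therefore has trivial kernel and is a bijection
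onto $\{0,1\}^m$. By \eqref{eq:form} and the identity
$w^2=\sum_jw_j\xi^{2j}$,
\[
eP^0(a)(2x+e)^\top\equiv\sum_je_jd_j+2\,\Tr(aw^2)
\equiv\sum_j(e_j+2w_j)\,d_j\pmod 4 .
\]
Summing over each $d_j$ separately gives the product. The $j$th factor is
$1\pm\imath$ if $e_j=1$, and is $2(1-w_j)$ if $e_j=0$.
\end{IEEEproof}

\begin{remark}
For $r\geq1$ we can now list all non-orthogonal pairs by sorting the rows by
label and applying the test of Proposition~\ref{prop:K} to pairs with equal
labels. At most $N-1$ pairs are tested, since for each $e$ the case $t=1$ of
(C1) is a quadratic equation in $x$. After one row of each non-orthogonal pair
is deleted, the remaining rows are orthogonal and have equal norm. Rescaling
the columns then gives a tight frame.
\end{remark}

\begin{remark}
Non-orthogonal rows are described as duplicates in \cite{CJ}. By
Lemma~\ref{lem:row} they do agree on the columns with $a_0=0$. However, the
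normalized inner product of the full rows has modulus
$2^{-\wt(e)/2}\leq1/\sqrt2$, so no two rows of a sieve are proportional.
\end{remark}

\subsection{Spectral Norm of the Sieve}
The $m+1$ rows with $\wt(x)\leq1$ all have label $0$. These rows alone push
$\|\Phi\|^2$ above the tight frame value $\n/N$ by a factor of about $m/2$.

\begin{prop}
\label{prop:norm}
Every $DG(m,r)$ sieve, with all $N$ rows present, satisfies
\[
\|\Phi\|^2\geq\frac{\n}{N}\cdot\frac{m+3+\sqrt{(m+3)^2-8}}{4}.
\]
\end{prop}
\begin{IEEEproof}
Let $G_{x,y}=\frac N\n\varphi(x)^\dag\varphi(y)$, so that
$\frac N\n\|\Phi\|^2$ is the largest eigenvalue of $G$. We apply
\eqref{eq:gram} and Proposition~\ref{prop:K}. For $x=0$ and $e=\xi^j$ we have
$w=0$, so $G_{0,\xi^j}=\frac{1+\imath}{2}$. For $x=\xi^j$ and $e=\xi^j+\xi^k$
with $j\neq k$ we have $w=\xi^j$, so $G_{\xi^j,\xi^k}=\frac12$. Compressing $G$
to the span of the normalized indicator vectors of $\{0\}$ and
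$\{1,\xi,\dots,\xi^{m-1}\}$ gives
\[
\begin{pmatrix}
1&\frac{1+\imath}{2}\sqrt m\\[2pt]
\frac{1-\imath}{2}\sqrt m&\frac{m+1}{2}
\end{pmatrix}.
\]
This matrix has trace $\frac{m+3}{2}$ and determinant $\frac12$, and its larger
eigenvalue is at most the largest eigenvalue of $G$.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec:num}
Table~\ref{tab:norm} sets Proposition~\ref{prop:norm} beside the spectral norms
computed in \cite[Table~I]{CJ}. For $m=5,7,9$ all printed digits agree. We do
not claim that the bound is always attained.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Spectral norm of the $DG(m,1)$ sieve}
\label{tab:norm}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
&$m=3$&$m=5$&$m=7$&$m=9$\\
\hline\hline
Lower bound of Proposition~\ref{prop:norm}
&$4.7522$&$11.1295$&$25.0386$&$55.0338$\\
\hline
Value reported in \cite{CJ}&$5.6568$&$11.1295$&$25.0386$&$55.0338$\\
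\hline
\end{tabular}
\end{table}

The case $m=3$ can be settled by hand. With $\xi^3=\xi+1$ we have
\[
q_1(x)=x_0x_1(\xi+\xi^2)+x_0x_2\,\xi+x_1x_2 ,
\]
so the four rows with $\wt(x)\geq2$ have distinct nonzero labels. The
eigenvalues of $G$ are therefore $1$ (four times), $\frac12$ (twice), and the
two eigenvalues of the $2\times2$ matrix above. The bound is exact here, and
the reported value $5.6568$ appears to be an error.

\begin{remark}
Calderbank and Jafarpour discard the $m+1$ rows with $\wt(x)\leq1$, and they
conjecture that for $r\geq2$ the sieve is then a tight frame. We do not settle
this conjecture, but we note that it cannot follow from (C1) alone. Take $m=7$,
$r=2$ and $\xi^7=\xi^6+\xi^4+\xi^2+1$. The rows $x=1+\xi+\xi^3+\xi^4$ and
$x+e=\xi+\xi^2+\xi^5$ share the label $(\xi^4,\,\xi^2+\xi^3)$. They are
orthogonal only because (C2) fails: here $w=\xi+\xi^4+\xi^6$, so $w_1=1$ while
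$e_1=0$.
\end{remark}

\section{Conclusion}
Each row of a Delsarte-Goethals sieve is a Kerdock row tensored with a Walsh
function, and the two conditions of Calderbank and Jafarpour correspond to the
two factors. Condition (C1) says that the Walsh factors are equal, and (C2)
says that the Kerdock factors are not orthogonal. Together with the product
formula for the Kerdock sum, this determines the row Gram matrix completely.

\appendices
\section{Counting Pairs of Rows with Equal Labels}
Let $r=1$. By the proof of Lemma~\ref{lem:row}, the binary word
$\frac12\,xP^1(a)x^\top \bmod 2$, with coordinates indexed by $x\in\F$, is
$c_a(x)=\Tr[a\,q_1(x)]$. These words form the linear code
$\overline{DG}_0(m,1)$. The proof of the next theorem in \cite{CJ} squares a
character sum to find the possible weights, and then combines three MacWilliams
identities. We keep the squaring and replace the rest by the bijection
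$e\mapsto e^{-3}$.

\begin{theorem}[Calderbank and Jafarpour]
Let $m\geq3$ be odd, let $r=1$, and suppose that $\overline{DG}_0(m,1)$ has $s$
words of weight $2^{m-1}$. Then exactly $2^m-1-s$ unordered pairs
$\{x,x+e\}$ satisfy (C1).
\end{theorem}
\begin{IEEEproof}
Write (C1) as $z+z^2=\lambda_e$, where $z=x/e$. The linear map
$z\mapsto z+z^2$ has kernel $\{0,1\}$, and its image is the hyperplane
$\Tr=0$. So each $e\neq0$ contributes one pair if $\Tr\lambda_e=0$, and none
otherwise.

Since $m$ is odd, cubing permutes the nonzero elements of $\F$. Put
$a=e^{-3}$ and $S_a=\sum_x(-1)^{c_a(x)}$. By \eqref{eq:diff},
\[
S_a^2=\sum_{f,x}(-1)^{c_a(x)+c_a(x+f)}
=N+\sum_{f\neq0}\sum_z(-1)^{\Tr[af^3(z+z^2+\lambda_f)]} .
\]
For $b=af^3$ we have $\Tr[b(z+z^2)]=\Tr[(b^2+b)z^2]$. The inner sum therefore
vanishes unless $b=1$, that is, unless $f=e$. Hence
\[
S_a^2=N\left(1+(-1)^{\Tr\lambda_e}\right).
\]
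In particular $S_a^2<N^2$, so $c_a\neq0$ for $a\neq0$, and by linearity the
words $c_a$ are distinct. The word $c_a$ has weight $2^{m-1}$ exactly when
$S_a=0$, which happens exactly when $e$ contributes no pair. So $s$ of the
$2^m-1$ values of $e$ contribute no pair, and each of the others contributes
one.
\end{IEEEproof}

\end{document}
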